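# A BINOMIAL PITFALL IN BLIND DECONVOLUTION OF LONG SIGNALS WITH THE ℓ¹/ℓ² PRIOR AND SHORT NONNEGATIVE FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shift-invariant seminorm priors drive blind deconvolution to the Dirac filter, and the scale-invariant ratio $\ell^1/\ell^2$ is a standard remedy. We show that this remedy has a trivial solution of its own. We consider nonnegative filters with a fixed number $m+1$ of taps per axis. The observation has $n$ samples, contains a broadband sub-Gaussian component such as white noise, and has no strong spectral peak. The weight of the data term lies in an explicit polynomial range, which includes the weight balancing the two terms of the cost. For one-dimensional signals, the filter of every global minimizer or near-minimizer then converges to the binomial filter as $n\to\infty$, whatever the true filter. For images, the limits of near-minimizers are exactly the filters with a full-length binomial factor along an axis or a diagonal. A construction and a matching lower bound give the exponent of the minimal cost. For noise-free random signals in one dimension and $m\ge2$, we also show that no larger weight recovers an invertible filter, even if the data are fitted exactly.

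***Index Terms*—** blind deconvolution, normalized sparsity, MAP failure, global minima, Fourier restriction

## 1. INTRODUCTION

In blind deconvolution, a filter $a$ and a source $s$ must both be estimated from a possibly noisy version $x$ of $a*s$. Many pairs explain the same data, so one usually minimizes a quadratic fit plus a penalty favoring sparse sources or sparse gradients.

Such costs tend to prefer the no-blur pair $(\delta_0,x)$ [1]. Benichoux, Vincent and Gribonval [2] proved that, when the filter is normalized in $\ell^1$, a Dirac filter is optimal for every shift-invariant seminorm on the source. Later work examined this failure for total variation [3] and for learned priors [4]. Other work avoids it by changing the normalization of the filter [5] or by estimating an inverse filter with a convex program [6].

The argument of [2] does not apply to scale-invariant penalties, which go back to variable norm and minimum entropy deconvolution [7, 8]. Krishnan, Tay and Fergus [9] proposed the $\ell^1/\ell^2$ ratio of the gradient as a penalty that gives the sharp image the lowest cost. The conclusion of [2] singles out this cost as one with no known trivial solution, and that suggestion is among the motivations of the SOOT method [10]. We know of no earlier description of its global minima for long signals.

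The closest result concerns a known matrix. Zeng, Yu and Pong [11, Lemma 3.3] showed that minimizing sequences for $\ell^1/\ell^2$ can escape to infinity along a null vector. Our construction starts from the same idea. However, a nonzero finite filter has no null vector in $\ell^1(\mathbb Z^d)$, so any escape has a price. In the blind problem the filter can be chosen to lower that price.

We show that this choice dominates the estimation problem. For short nonnegative filters and long broadband data, over a polynomial range of weights, the cost selects the filter with the deepest spectral zero. It then hides a large wave packet in that zero. In one dimension the selected filter is asymptotically the binomial filter. The Dirac filter is indeed avoided, but its replacement is equally independent of the data.

Section 2 specifies the cost and the data. Section 3 gives the main result, the construction and the steps of the lower bound. Section 4 treats large weights and exact fitting, and Section 5 concludes. All proofs are in the appendix.

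## 2. REGULARIZATION WITH A NORMALIZED PRIOR

Fix $d\in\{1,2\}$ and $m\ge1$. We identify a sequence $f$ on $\mathbb Z^d$ with $\sum_t f_t z^t$, and write $\hat f(\omega)$ for its value at $z_j=e^{i\omega_j}$. The frequency torus has measure one. The gradient is $\nabla s=((1-z_j)s)_{j\le d}$, and norms of vector fields run over all sites and components.

Let $\Delta$ be the set of nonnegative filters on $\{0,\dots,m\}^d$ with sum one. Put $y=\nabla x$. We minimize

$$\mathcal L(a,s)=\lambda\|y-a*\nabla s\|_2^2+\frac{\|\nabla s\|_1}{\|\nabla s\|_2}\tag{P}$$

over $a\in\Delta$ and real $s$ with $0\ne\nabla s\in\ell^1$. This is problem (P3) of [2], with the positivity and window constraints of [9]. Without these constraints, a summable $x$ could itself serve as the filter, at cost $\sqrt{2d}$.

Let $n=N^d$. We write $A\lessapprox A'$ if, for every $\eta>0$, $A\le n^\eta A'$ for all large $n$. We write $A\approx A'$ if this holds in both directions. The symbol $\asymp$ denotes equality up to constant factors. Constants $c,C>0$ do not depend on $n$.

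**Definition 1** *The observations are* broadband *if $y=\nabla x=y_0+h*\xi$, where:*

*(i) $\xi$ vanishes outside $Q=\{1,\dots,N\}^d$ and has i.i.d. entries on $Q$, with a fixed centered sub-Gaussian law of variance one;*

*(ii) $h$ is a fixed, finitely supported, $\mathbb R^d$-valued filter with $\hat h(\omega)\ne0$ for $\omega\ne0$;*

*(iii) $y_0$ is deterministic, is supported in $[-CN,CN]^d$, and satisfies $\|\hat y_0\|_\infty\lessapprox\sqrt n$.*

By conditioning, $y_0$ may also be random and independent of $\xi$. The definition covers two usual situations, with a fixed finitely supported true filter $a_0$.

- **Noisy data.** Let $x=a_0*s_0+\sigma\xi$ with any fixed $\sigma>0$, and take $h=\sigma\nabla\delta_0$. Condition (iii) holds almost surely if $s_0$, or $\nabla s_0$ when $d=1$, is Bernoulli–Gaussian on $Q$. For $d=2$ it also holds for images on $Q$ with $\|\nabla s_0\|_1=O(N)$, such as samples of a fixed piecewise smooth scene.
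- **Noise-free data.** Let $s_0=\xi$, or $\nabla s_0=\xi$ when $d=1$, and suppose $\hat a_0$ has no zero. Then $y_0=0$. The law of $\xi$ may be arbitrarily sparse.

We parametrize the weight by $\lambda\approx n^{\beta-1}$. For a stationary source the ratio in (P) has order $\sqrt n$, while the data have energy of order $n$. Thus $\beta=1/2$ balances the two terms, and $\beta=1$ corresponds to a fixed weight.

**Definition 2** *A sequence $(a_n,s_n)$ is a* near-minimizer *if $\mathcal L(a_n,s_n)\lessapprox\inf\mathcal L$.*

Near-minimizers always exist, and they include the global minimizers whenever the infimum is attained.

## 3. BINOMIAL GLOBAL MINIMA

### 3.1. Main result

The binomial filter is $b(z)=2^{-m}(1+z)^m$. For $d=1$, put $\mathcal B=\{b\}$. For $d=2$, let $\mathcal B$ consist of

$$b(z_1)p(z_2),\qquad p(z_1)b(z_2),\qquad b(z_1z_2),\qquad 2^{-m}(z_1+z_2)^m,$$

where $p$ is any probability vector on $\{0,\dots,m\}$.

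**Theorem 1** *Let the observations be broadband, and let $\lambda\approx n^{\beta-1}$ with*

$$\frac1{4m+2}<\beta<\frac32\quad(d=1),\qquad\qquad \frac1{4m+2}<\beta\le\frac34\quad(d=2).$$

*Put $\gamma=\dfrac{2m\beta+1}{6m+2}$, so that $\gamma<\min(\beta,\frac12)$. Almost surely:*

*(i) $\inf\mathcal L=n^{\gamma+o(1)}$.*

*(ii) For every near-minimizer, all limit points of $(a_n)$ lie in $\mathcal B$. If $d=1$, then*

$$\|a_n-b\|_1\le n^{-2\gamma+o(1)}.$$

*(iii) Every element of $\mathcal B$ is the limit of the filters of some near-minimizer.*

*(iv) Every near-minimizer satisfies $\|\nabla s_n\|_2\gtrapprox n^{1-\gamma}$, whereas $\|y\|_2\lessapprox n^{1/2}$.*

Remarks:

- Neither $\gamma$ nor $\mathcal B$ depends on the true filter, the sparsity of the source or the noise level.
- At the balanced weight, $\gamma=(m+1)/(6m+2)\le1/4$. Enlarging the window lowers the exponent.
- For $d=2$, part (iii) shows that the list $\mathcal B$ cannot be shortened for near-minimizers. Exact minimizers might select only part of it.
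- The lower bounds never use the fact that $\nabla s$ is a gradient. The theorem therefore also holds if the gradient channels are treated as free unknowns.

The next corollary compares the optimum with invertible filters, including $\delta_0$, and gives the exponent for all $\beta>0$ in one dimension.

**Corollary 1** *For broadband observations and $\lambda\approx n^{\beta-1}$ with any $\beta>0$, almost surely:*

*(i) If $\min_\omega|\hat a_n(\omega)|\gtrapprox1$, then $\mathcal L(a_n,s_n)\gtrapprox n^{\min(\beta,1/2)}$ for every choice of $s_n$.*

*(ii) If $d=1$, then $\inf\mathcal L\approx n^{\min(\beta,\gamma,1/2)}$.*

*(iii) If $d=2$ and $\beta=1$, then $\inf\mathcal L\lessapprox n^{0.45}$.*

Invertible filters thus lose by a power of $n$ throughout the range of Theorem 1, and also for images with a fixed weight.

### 3.2. The construction

The source we construct has two parts. The first inverts the binomial filter outside a band of width $1/M$ around its zero, and explains the data. The second is a wave packet of length about $L\gg M$ located at that zero. The filter nearly erases the packet, yet the packet dominates $\|\nabla s\|_2$.

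**Proposition 1** *Let the observations be broadband. Let $a\in\mathcal B$, and suppose its factor $p$, if present, has no zero on the unit circle. Let $M,L$ be positive integers with $M\le n^{-\varepsilon}L$ for a fixed $\varepsilon>0$. Almost surely there are sources $s$ with*

$$\mathcal L(a,s)\lessapprox\frac{\lambda n}{M}+\sqrt L+\sqrt{n(1+M/N)}\,\Big(\frac ML\Big)^m.\tag{1}$$

In the setting of Theorem 1 we use the scales

$$V=n^\gamma,\qquad L=\lceil n^{2\gamma}\rceil,\qquad M=\lceil n^{\beta-\gamma}\rceil,\qquad B=L/M.$$

The restrictions on $\beta$ ensure that $M\le N$, and that $M$, $n/M$ and $B$ grow as positive powers of $n$. The definition of $\gamma$ gives

$$\lambda n/M\approx V,\qquad L\approx V^2,\qquad B^m\approx\sqrt n/V.\tag{2}$$

All three terms of (1) are then $\approx V$.

### 3.3. The lower bound

Let $\mu_a(\tau)$ be the measure of $\{\omega:|\hat a(\omega)|\le\tau\}$. We first show that fitting the data where the filter is small requires a large $\ell^1$ norm.

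**Lemma 1** *For broadband observations there is $c>0$ such that, almost surely, $\|\hat y\|_\infty\lessapprox\sqrt n$ and the following holds for each $\varepsilon>0$ and all large $n$. Whenever $a\in\Delta$, $\tau>0$ and $u\in\ell^1$ satisfy*

$$\mu_a(\tau)\ge n^{\varepsilon-1},\qquad\|y-a*u\|_2^2\le cn\mu_a(\tau),$$

*we have*

$$\|u\|_1\ge\frac{cn\sqrt{\mu_a(\tau)}}{\tau\log n}.$$

Consequently, a competitive source must put energy in a deep and narrow well of $|\hat a|$.

**Lemma 2** *In the setting of Theorem 1, and on the event of Lemma 1, suppose $(a,s)=(a_n,s_n)$ has $\mathcal L(a,s)\lessapprox V$. Put $u=\nabla s$. There are levels $\tau=\tau_n>0$ such that*

$$\int_{\{|\hat a|\le\tau\}}|\hat u|^2\gtrapprox\|u\|_2^2,\tag{3}$$

*and, for each $\eta>0$ and all large $n$,*

$$\mu_a(n^{-\eta}B^m\tau)<n^\eta/M.\tag{4}$$

Finally, a small $\ell^1/\ell^2$ ratio forces the bottom of the well to contain a large convex set. For images, this is what excludes curved zero sets. The proof uses the Stein–Tomas restriction argument, and the convex set is the box of Knapp's classical example [12].

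**Lemma 3** *Let $a=a_n\in\Delta$, $\tau=\tau_n$ and $u=u_n\in\ell^1\setminus\{0\}$ satisfy (3), with $R:=\|u\|_1/\|u\|_2\le\sqrt n$. Then $\{\omega\in[-\pi,\pi]^d:|\hat a(\omega)|\le\tau\}$ contains an interval ($d=1$) or a parallelogram ($d=2$) of measure $\gtrapprox R^{-2}$.*

Theorem 1 follows by enlarging this set. Condition (4) forces $|\hat a|$ to grow as fast as its degree permits, and this identifies the limit filter.

## 4. LARGE WEIGHTS AND EXACT FITTING

Proposition 1 leaves a residual, so one might hope to cure the problem by increasing $\lambda$. We now allow $\lambda=\infty$, meaning the constraint $a*\nabla s=y$.

**Theorem 2** *Let $d=1$ and $m\ge2$, and let the observations be broadband with $y_0=0$.*

*(i) For $\lambda=\infty$, we have $n^{-1/2}\inf\mathcal L\to0$ in probability.*

*(ii) Let $\lambda_n\in[cn^{-1/2},\infty]$ for a fixed $c>0$. If the cost of $(a_n,s_n)$ is at most a fixed multiple of the infimum, then $\min_\omega|\hat a_n(\omega)|\to0$ in probability.*

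In particular, an invertible true filter is not recovered from noise-free data, although the true pair fits exactly. The mechanism differs from that of Section 3. A pair of zeros near the unit circle makes the inverse filter resonate, and the cost can pick a frequency at which the response happens to be concentrated in time.

## 5. CONCLUSION

Replacing a seminorm by the $\ell^1/\ell^2$ ratio does not remove the pitfall of [2]. For long broadband data, short nonnegative filters and the weights of Theorem 1, the optimal filters approach an explicit binomial family that does not depend on the true blur. The construction and the lower bound agree on the exponent of the cost.

These results are asymptotic with $m$ fixed, and they concern global minima. They are compatible with the practical success of local algorithms for (P). They do not cover variants that bound the amplitude of the source, as in the experiments of [10], and Theorem 1(iv) gives a reason to impose such a bound. For images with $\beta>3/4$, we have not determined the exponent or the limit filters.

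## Appendix

We use three facts about polynomials and exponential sums.

**(F1)** For $0<\rho\le1$,

$$\sup_{|t|\le\rho}\Big|\sum_{k=0}^mc_k(e^{it}-1)^k\Big|\asymp\max_k|c_k|\rho^k.$$

Indeed, at $m+1$ equally spaced points of $[-\rho,\rho]$, the numbers $(e^{it}-1)/\rho$ are bounded and uniformly separated. Lagrange interpolation gives the lower bound, and the upper bound is immediate.

**(F2)** Uniformly over $a\in\Delta$, we have $\mu_a(\tau)\le C\tau^{1/(2m)}$.

To see this, factor a univariate polynomial of degree at most $m$ whose largest coefficient has modulus $H$. Its modulus is at most $\tau$ on a subset of the circle of measure at most $C(\tau/H)^{1/m}$. For $d=2$, write $a=\sum_jp_j(z_1)z_2^j$. Some $p_j$ has a coefficient at least $(m+1)^{-2}$, so $|p_j|\ge\sqrt\tau$ outside a set of measure $C\tau^{1/(2m)}$. Apply the univariate bound in $z_2$ on each remaining slice.

**(F3)** (Turán's lemma; see [13].) If $f$ is a linear combination of at most $D$ exponentials $e^{i\nu\theta}$ with real $\nu$, then for $X\ge1$ and $\ell>0$,

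$$\sup_{|\theta|\le X\ell}|f|\le C_DX^D\sup_{|\theta|\le\ell}|f|.$$

### Proof of Lemma 1

For deterministic $f$, the sub-Gaussian tail bound gives

$$\mathbb P\big(|\langle f,\xi\rangle|>t\|f\|_{\ell^2(Q)}\big)\le2e^{-ct^2}.\tag{5}$$

Apply (5) to the entries of $\xi$ and to $\hat\xi$ on a grid of mesh $n^{-3}$. With Borel–Cantelli, this gives $\|\hat\xi\|_\infty\le C\sqrt n\log n$ eventually. Hence $\|\hat y\|_\infty\lessapprox\sqrt n$.

For $f\in\ell^2$, the variances of the entries of $f*\xi$ are at most $\|f\|_2^2$ and sum to $n\|f\|_2^2$. Since $e^{-A/r}\le re^{-A}$ for $A\ge1$ and $0<r\le1$, summing (5) over all entries gives

$$\mathbb P\big(\|f*\xi\|_\infty>\|f\|_2\log n\big)\le2ne^{-c\log^2n}.\tag{6}$$

We also use the Hanson–Wright inequality [14] in the following form. For a nonzero positive semidefinite matrix $T$,

$$\mathbb P\big(|\xi^\top T\xi-\operatorname{tr}T|>\tfrac12\operatorname{tr}T\big)\le2e^{-c\operatorname{tr}T/\|T\|}.\tag{7}$$

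*Test vectors.* Fix a symmetric open neighborhood $U$ of $0$, of measure at most $1/2$, on which $|\hat a|\ge1/2$ for all $a\in\Delta$. Outside $U$ we have $|\hat h|\asymp1$. Let $a'$ range over an $n^{-3m}$-net of $\Delta$ in $\ell^1$, and $\tau'$ over the powers of two in $[n^{-3m},4]$. There are polynomially many pairs $(a',\tau')$. For each, put

$$E=\{|\hat a'|\le\tau'\}\setminus U,\qquad\hat g=1_E\,\hat h\,\hat\xi.$$

Keep only the pairs with $|E|\ge n^{\varepsilon-1}/2$. The field $g$ is real because $E$ is symmetric. Let a tilde denote time reversal. Almost surely, for large $n$ and all these pairs,

$$\|g\|_2^2\asymp n|E|,\qquad|\langle g,y_0\rangle|\le\tfrac12\|g\|_2^2,\tag{8}$$

$$\|g\|_\infty\le C\sqrt{|E|}\log n,\qquad\|\tilde a'*g\|_\infty\le C\tau'\sqrt{|E|}\log n.\tag{9}$$

Indeed, $\|g\|_2^2$ is a positive quadratic form in $\xi$ with bounded operator norm and trace $n\int_E|\hat h|^2$, so (7) applies. The linear form $\langle g,y_0\rangle$ has variance at most $C\int_E|\hat y_0|^2\lessapprox n|E|$. By (5) it is $\lessapprox\sqrt{n|E|}=o(n|E|)$. The bounds (9) follow from (6). The failure probabilities remain summable after the union bound, and it suffices to consider rational $\varepsilon$.

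*Duality.* Take $a,\tau,u$ as in the statement. We may assume $\tau\le1$, since $|\hat a|\le1$. By (F2), $\tau\ge n^{-3m}$. Choose a net point $a'$ with $\|a-a'\|_1\le\tau$, and choose $\tau'\in[2\tau,4\tau)$.

If $\tau<1/2$, then $E$ contains $\{|\hat a|\le\tau\}$. Otherwise $E$ is the complement of $U$. In both cases $|E|\ge\mu_a(\tau)/2$. By (9),

$$\|\tilde a*g\|_\infty\le C\tau\sqrt{|E|}\log n.$$

Since $\langle g,h*\xi\rangle=\|g\|_2^2$, (8) gives $\langle g,y\rangle\ge\frac12\|g\|_2^2$. If the constant $c$ in the statement is small enough, then $|\langle g,y-a*u\rangle|\le\frac14\|g\|_2^2$. Therefore

$$\|\tilde a*g\|_\infty\|u\|_1\ge\langle g,a*u\rangle\ge\tfrac14\|g\|_2^2\asymp n|E|,$$

which proves the lemma. □

Until the proof of Theorem 2, we fix a realization for which Lemma 1 holds.

### Proof of Proposition 1

Write $a=b(Z)p$, where $Z$ is one of $z_1$, $z_2$, $z_1z_2$, $z_1/z_2$. Here $p$ is the transverse factor or a monomial, so it has an inverse in $\ell^1$. Put

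$$D_J=\sum_{0\le j<J}(-Z)^j,\qquad F=\frac{D_M}M,\qquad q=\frac1M\sum_{0\le j<M}D_j,\qquad k=(2q)^m,$$

and define

$$w=\sqrt{\frac n{ML}}\;D_L^{m+1},\qquad s=p^{-1}*k*x+w.$$

This is well defined because $x$, having a finitely supported gradient, is bounded.

*Residual.* From $(1+Z)D_j=1-(-Z)^j$ we obtain $b(Z)k=(1-F)^m$. On the torus $|F|\le1$, so $|1-(1-F)^m|\le2^m|F|$. Also $\|F\|_2=M^{-1/2}$. Hence

$$\|y-b(Z)*k*y\|_2\le2^m\|\hat y\|_\infty M^{-1/2}\lessapprox\sqrt{n/M}.$$

Next, $b(Z)D_L^{m+1}=2^{-m}(1-(-Z)^L)^mD_L$ has $\ell^2$ norm at most $\sqrt L$. Thus $\|a*\nabla w\|_2\le C\sqrt{n/M}$, and the data term is $\lessapprox\lambda n/M$.

*Ratio.* The filter $q$ has fewer than $M$ nonzero coefficients, each of modulus at most one. So $\|k\|_2\le2^m\|q\|_1^{m-1}\|q\|_2\le2^mM^{m-1/2}$. The field $k*y$ is supported on $O(n(1+M/N))$ sites. Consequently,

$$\|k*y\|_2\lessapprox\sqrt{n/M}\,M^m,\qquad\|k*y\|_1\lessapprox\sqrt{n(1+M/N)}\,\sqrt{n/M}\,M^m.$$

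Convolution with $p^{-1}$ changes these bounds only by a constant.

The coefficients of $D_L^{m+1}$ alternate in sign along a line. There are at most $(m+1)L$ of them, and their moduli sum to $L^{m+1}$. Adjacent entries of $w$ have nonpositive product, so

$$\|\nabla w\|_2\ge\|w\|_2\ge c\sqrt{n/M}\,L^m,\qquad\|\nabla w\|_1\le2d\sqrt L\,\sqrt{n/M}\,L^m.$$

Since $M\le n^{-\varepsilon}L$, we have $\|\nabla s\|_2\ge c\sqrt{n/M}\,L^m$ for large $n$. Dividing the $\ell^1$ bounds by this quantity gives (1). □

### Proof of Lemma 2

Put $K=\|u\|_2$ and $r=y-a*u$. The cost bound and (2) give

$$\|\hat u\|_\infty\le\|u\|_1\lessapprox VK,\qquad\|r\|_2^2\lessapprox n/M.$$

By (F2), the set $\{|\hat a|\le n^{-3m}\}$ has measure $O(n^{-3/2})$. It therefore carries $o(K^2)$ of the energy of $\hat u$. One of the $O(\log n)$ remaining dyadic shells $S=\{\tau/2<|\hat a|\le\tau\}$ carries energy $\gtrapprox K^2$. This proves (3). Since $\hat a\hat u=\hat y-\hat r$, it also gives

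$$\tau K\lessapprox\|\hat y\|_{L^2(S)}+\|r\|_2\lessapprox\sqrt{n\mu_a(\tau)}+\sqrt{n/M}.\tag{10}$$

It suffices to prove (4) for small $\eta$, for which $\tau':=n^{-\eta}B^m\tau\ge\tau$. Suppose that $\mu':=\mu_a(\tau')\ge n^\eta/M$ along a subsequence. Then (10) gives $\tau K\lessapprox\sqrt{n\mu'}$. Moreover $\|r\|_2^2=o(n\mu')$, so Lemma 1 gives $VK\gtrapprox n\sqrt{\mu'}/\tau'$. Together these imply

$$\tau'/\tau\gtrapprox\sqrt n/V\approx B^m,$$

contrary to the definition of $\tau'$. □

### Proof of Lemma 3

Normalize $\|u\|_2=1$, so that $|\hat u|\le R$, and call the sublevel set $E$. If $d=1$, then (3) gives $|E|\gtrapprox R^{-2}$. Since $E$ is a union of boundedly many intervals, the claim follows.

*Decomposition.* Let $d=2$ and write $\omega=(\theta,\varphi)$. The sets $E$, indexed by $(a,\tau)$, form a definable family in the o-minimal structure $\mathbb R_{\rm an}$. We use $C^2$ cell decomposition and uniform finiteness [15], which give the following with bounds depending only on $m$. Up to a null set, $E$ is a union of boundedly many cells

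$$\{\theta\in I_0,\ f(\theta)<\varphi<f_+(\theta)\},\qquad f,f_+\in C^2(I_0).$$

Within each cell, the set of $\theta$ at which $f_+-f$ and $|f''|$ lie in two prescribed intervals has boundedly many components.

Since $|f|\le\pi$, an interval on which $|f''|\ge\kappa$ has length at most $C\kappa^{-1/2}$. The parts where $f_+-f<n^{-2}$ or $|f''|>n^4$ thus have area $O(n^{-2})$. They carry energy $O(1/n)$, and we discard them.

Split the rest into $O(\log^2n)$ pieces, each lying over an interval, on which $\delta\le f_+-f<2\delta$ with $\delta\ge n^{-2}$. We arrange that each piece is either *flat*, with $|f''|<\kappa:=n^{-2}$, or *curved*, with $\kappa\le|f''|<2\kappa$ for some $\kappa$.

One piece, over an interval $I$ of length $\ell$, carries energy $\gtrapprox1$. Hence $\ell\delta\gtrapprox R^{-2}$. On a subinterval of length $\min(\ell,\sqrt{\delta/\kappa})$, the function $f$ is within $\delta/4$ of its tangent at the midpoint. The piece therefore contains a parallelogram of area

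$$\tfrac12\min\big(\ell\delta,\ \delta^{3/2}\kappa^{-1/2}\big).\tag{11}$$

For a flat piece, $\sqrt{\delta/\kappa}\ge1\ge\ell/(2\pi)$, and we are done.

*Curved pieces.* We claim that every $v\in\ell^1(\mathbb Z^2)$ satisfies

$$\int_I|\hat v(\theta,f(\theta))|^2\,d\theta\le C\kappa^{-1/3}\|v\|_{6/5}^2.\tag{12}$$

The left side is the quadratic form of the convolution kernel $G(j,k)=\int_Ie^{i(j\theta+kf(\theta))}d\theta$. Van der Corput's lemma [12] bounds an oscillatory integral by $C\Lambda^{-1/2}$ when the second derivative of its phase has modulus at least $\Lambda$. Together with $\ell\le C\kappa^{-1/2}$ for $k=0$, it gives

$$|G(j,k)|\le C\big(\kappa(1+|k|)\big)^{-1/2}.$$

By Plancherel, convolution with $G(\cdot,k)$ has norm at most $2\pi$ on $\ell^2(\mathbb Z)$. By Riesz–Thorin, its norm from $\ell^{6/5}$ to $\ell^6$ is at most $C(\kappa(1+|k|))^{-1/3}$. The Hardy–Littlewood–Sobolev inequality says that convolution with $(1+|k|)^{-1/3}$ is bounded from $\ell^{6/5}(\mathbb Z)$ to $\ell^6(\mathbb Z)$. This proves (12).

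Apply (12) to modulations of each component of $u$, and integrate over vertical shifts in $[0,2\delta]$. Since $\|u\|_{6/5}\le\|u\|_1^{2/3}\|u\|_2^{1/3}=R^{2/3}$, we obtain

$$1\lessapprox\delta\kappa^{-1/3}R^{4/3}.$$

Thus $\delta^{3/2}\kappa^{-1/2}\gtrapprox R^{-2}$, and (11) completes the proof. □

### Proof of Theorem 1

Proposition 1 and (2) give $\inf\mathcal L\lessapprox V$. Take any near-minimizer $(a,s)$, and put $u=\nabla s$ and $R=\|u\|_1/\|u\|_2\lessapprox V$. Let $\tau$ be given by Lemma 2. We shall prove (ii) and show that $R\gtrapprox V$. Applied to pairs of cost at most $2\inf\mathcal L$, the latter proves (i).

Call a sequence of sets *forbidden* if, for some $\eta>0$ and along a subsequence, they have measure at least $n^\eta/M$ and $|\hat a|\le n^{-\eta}B^m\tau$ on them. By (4), no such sequence exists. Below, each assumption made for contradiction holds along a subsequence, and $\eta>0$ is a sufficiently small constant.

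**Dimension one.** By Lemma 3, $|\hat a(\omega_0+t)|\le\tau$ for $|t|\le\delta$, where $R^{-2}\lessapprox\delta\le1$. Write

$$\hat a(\omega_0+t)=\sum_{k=0}^mc_k(e^{it}-1)^k.$$

By (F1), $|c_k|\le C\tau\delta^{-k}$. Also $|c_m|\le1$, since $|c_m|$ is the last tap of $a$. For $Y\ge1$ and $|t|\le Y\delta$,

$$|\hat a(\omega_0+t)|\le C\tau Y^{m-1}+|c_m|(Y\delta)^m.$$

This holds on a set of measure at least $c\min(1,Y\delta)$.

If $\delta\ge n^{2\eta}/L$, the choice $Y=Bn^{-\eta}$ gives a forbidden set. Hence

$$1/L\lessapprox R^{-2}\lessapprox\delta\lessapprox1/L,$$

so $R\approx V$ and $\delta\approx1/L$.

If $\delta^m\le n^{-\varepsilon}\tau$ for some $\varepsilon>0$, the choice $Y=Bn^\eta$ gives a forbidden set. Hence $\tau\lessapprox\delta^m$, and $|c_k|\lessapprox\delta$ for all $k<m$.

The coefficients of $a(z)-c_m(e^{-i\omega_0}z-1)^m$ therefore have modulus $\lessapprox\delta$. Since $a\ge0$, its $j$th tap differs from $|c_m|\binom mj$ by $\lessapprox\delta$. The taps sum to one, so $|c_m|$ differs from $2^{-m}$ by $\lessapprox\delta$. Thus $\|a-b\|_1\lessapprox n^{-2\gamma}$.

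**Dimension two: growth bounds.** The parallelogram of Lemma 3 contains an ellipse, and hence a rectangle, of comparable area. After exchanging the axes if necessary, the long side of this rectangle has slope $\alpha\in[-1,1]$. There are therefore $(\theta_0,\varphi_0)$ and $\ell,\delta\in(0,1]$, with $\ell\delta\gtrapprox R^{-2}$, such that

$$P(\theta,t):=\hat a(\theta_0+\theta,\ \varphi_0+\alpha\theta+t)$$

satisfies $|P|\le\tau$ for $|\theta|\le\ell$ and $|t|\le\delta$. Write

$$P(\theta,t)=\sum_{k=0}^mc_k(\theta)(e^{it}-1)^k.$$

Each $c_k$ is a sum of at most $D=(m+1)^2$ exponentials with real frequencies. By (F1),

$$\sup_{|\theta|\le\ell}|c_k(\theta)|\le C\tau\delta^{-k}.\tag{13}$$

Write also $a=\sum_jp_j(z_1)z_2^j$, and put

$$H(\rho)=\max_j\ \sup_{|\theta|\le\rho}\big|p_j(e^{i(\theta_0+\theta)})\big|\le1.$$

Up to unimodular factors, the $p_j$ are fixed linear combinations of the $c_k$. Thus $H(\ell)\le C\tau\delta^{-m}$. Moreover $|c_m|=|p_m|$.

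Expand each $p_j(e^{i(\theta_0+\theta)})$ in powers of $e^{i\theta}-1$. Let $A_l$ be the largest modulus of the $l$th coefficient over all $j$. The $A_l$ are bounded, and (F1) gives $H(\rho)\asymp\max_lA_l\rho^l$ for $\rho\le1$. Hence

$$H(X\ell)\le CX^\nu H(\ell)\qquad(1\le X\le1/\ell).$$

Here we may always take $\nu=m$. We may take $\nu=m-1$ if $\max_{l<m}A_l$ is bounded away from zero, because the term $A_m\rho^m$ is then at most a constant times the largest lower-order term.

Let $1\le X\le1/\ell$ and $1\le Y\le1/\delta$. On the box $|\theta|\le X\ell$, $|t|\le Y\delta$, which has measure $\asymp XY\ell\delta$, (13) and (F3) give

$$|P|\le C\tau X^DY^{m-1}+CX^\nu H(\ell)(Y\delta)^m\le C\tau\big(X^DY^{m-1}+X^\nu Y^m\big).\tag{14}$$

On the whole strip $|\theta|\le X\ell$, which has measure $\asymp X\ell$,

$$|P|\le CH(X\ell)\le C\tau X^\nu\delta^{-m}.\tag{15}$$

**Dimension two: the exponent.** Suppose $\ell\delta\ge n^{2\eta}/L$, and put $\Lambda=Bn^{-\eta}$. If $\Lambda\le1/\delta$, use (14) with $X=1$ and $Y=\Lambda$. Otherwise use (15) with $\nu=m$ and $X=\min(\Lambda\delta,1/\ell)$. In either case $|\hat a|\le C\tau\Lambda^m$ on a set of measure at least $c\min(1,\Lambda\ell\delta)$, which is forbidden. Therefore

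$$R\approx V,\qquad\ell\delta\approx1/L.$$

**Dimension two: the limits.** Let $a\to a_*$ along a subsequence. Pass to a further subsequence on which the choice of axes is constant and $\theta_0,\varphi_0,\alpha$ converge. The $A_l$ then converge too.

If $\max_{l<m}A_l\to0$, then $a_*=(z_1-\zeta)^mp(z_2)$ for some polynomial $p$ and some $|\zeta|=1$. Taking moduli of the coefficients shows that $a_*\in\mathcal B$.

Otherwise we may take $\nu=m-1$. We establish three estimates in turn.

*(a) $B\delta\lessapprox1$.* Suppose $B\delta\ge n^\varepsilon$, and take $X=B\delta n^\eta$. Then $X\ell\approx n^\eta/M$, so $X$ is admissible. By (15),

$$|P|\le C\tau B^mn^{(m-1)\eta}/(B\delta)$$

on the strip, which is forbidden.

*(b) $\ell\approx1$.* Suppose $\ell\le n^{-\varepsilon}$, and take $X=n^{2m\eta}$ and $Y=Bn^{-(2m-1)\eta}$. These are admissible by the assumption on $\ell$ and by (a). We have

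$$XY\ell\delta\approx n^\eta/M,\qquad X^{m-1}Y^m=B^mn^{-m\eta},\qquad X^DY^{m-1}\le B^{m-1}n^{2mD\eta}.$$

Since $B$ grows as a power of $n$, (14) gives a forbidden box. Thus $\ell\approx1$, and so $\delta\approx1/L$.

*(c) $\tau\lessapprox\delta^m$.* Suppose $\delta^m\le n^{-\varepsilon}\tau$. Take $X=1$ and $Y=Bn^\eta$, which is admissible because $B\delta\approx1/M$. The first inequality in (14), with $H\le1$, gives $|P|\le C\tau(Y^{m-1}+n^{-\varepsilon}Y^m)$. This box is again forbidden.

By (13), (F3), (b) and (c), for $k<m$,

$$\sup_{|\theta|\le1}|c_k(\theta)|\le C\ell^{-D}\tau\delta^{-k}\lessapprox1/L\longrightarrow0.$$

Using the same letters for the limits, we obtain

$$a_*(z_1,z_2)=p_m(z_1)\big(z_2-e^{i(\varphi_0+\alpha\theta)}\big)^m,\qquad z_1=e^{i(\theta_0+\theta)}.$$

This holds for $|\theta|\le1$, and hence for all real $\theta$ by analyticity. The polynomial $p_m$ is nonzero because $a_*$ is. Comparing the coefficients of $z_2^{m-1}$ shows that $e^{i\alpha\theta}$ is $2\pi$-periodic. So $\alpha\in\{0,1,-1\}$, and

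$$a_*=p_m(z_1)(z_2-\zeta z_1^\alpha)^m,\qquad|\zeta|=1.$$

All exponents of $z_1$ must lie in $\{0,\dots,m\}$. This forces $p_m$ to be constant if $\alpha=1$, and a multiple of $z_1^m$ if $\alpha=-1$. Taking moduli of the coefficients gives $a_*\in\mathcal B$ in all three cases. This proves (i) and (ii).

**Parts (iii) and (iv).** By (i), each filter allowed in Proposition 1 belongs to a near-minimizer. For a general factor $p$, use $p(rz)/p(r)$, which has no zero on the unit circle when $r<1$ is close enough to one. The choice of $r$ affects only the constant in (1). Letting $r=r_n\uparrow1$ slowly enough proves (iii).

A near-minimizer has $\|y-a*u\|_2^2\lessapprox n/M=o(n)$. Lemma 1 with $\tau=1$ gives $\|u\|_1\gtrapprox n$. Hence $\|u\|_2=\|u\|_1/R\gtrapprox n^{1-\gamma}$. Since $\|y\|_2\le\|\hat y\|_\infty\lessapprox\sqrt n$, this proves (iv). □

### Proof of Corollary 1

(i) Put $u=\nabla s$. If the squared residual exceeds $cn$, the cost is $\gtrapprox n^\beta$. Otherwise Lemma 1 with $\tau=1$ gives $\|u\|_1\gtrapprox n$, while $\|u\|_2\lessapprox\|a*u\|_2\lessapprox\sqrt n$.

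(ii) The pairs $(\delta_0,x)$ and $(\delta_0,\delta_0)$ have costs $\lessapprox\sqrt n$ and $\lessapprox n^\beta$ respectively. As functions of $\lambda$, $\inf\mathcal L$ is nondecreasing and $\lambda^{-1}\inf\mathcal L$ is nonincreasing. We have $\gamma=1/2$ at $\beta=3/2$, and $\gamma=\beta$ at $\beta=1/(4m+2)$. Applying Theorem 1(i) at exponents approaching these endpoints gives the matching lower bounds outside its range.

(iii) Use (1) with $M=\lceil n^{0.55}\rceil$ and $L=\lceil n^{0.9}\rceil$. □

### Proof of Theorem 2

(i) Fix $\omega\in(\pi/2,\pi)$ and put $\zeta=e^{i\omega-1/n}$. The polynomial $(1-\zeta z)(1-\bar\zeta z)$ has positive coefficients, so its normalization $a$ lies in $\Delta$. The field $u=a^{-1}*y$ is summable, is a gradient since $d=1$, and fits the data exactly. By partial fractions,

$$u_t=\sqrt n\,\operatorname{Re}\big(c_ne^{i\omega t}X_n(t/n)\big),\qquad X_n(t/n)=\frac1{\sqrt n}\sum_{j\le t}e^{-(t-j)/n}e^{-i\omega j}y_j,$$

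where $c_n$ tends to a nonzero constant.

Take $J$ distinct frequencies in $(\pi/2,\pi)$. By the functional central limit theorem for independent summands, the processes $v\mapsto n^{-1/2}\sum_{j\le nv}e^{-i\omega j}\xi_j$ converge jointly on $[0,1]$ to independent planar Brownian motions. The cross-covariances vanish in the limit because they are bounded geometric sums divided by $n$. Replacing $\xi$ by $y=h*\xi$ multiplies each process by $\hat h(-\omega)\ne0$, up to a uniform error $O(\|\xi\|_\infty/\sqrt n)$.

Summation by parts now shows that, up to nonzero constants, the $J$ processes $X_n$ converge jointly in law, uniformly on compact intervals, to independent copies of

$$X(v)=\int_0^{\min(v,1)}e^{-(v-v')}\,dW(v'),\qquad v\ge0,$$

where $W$ is a planar Brownian motion. Beyond the support of $y$, $X_n(v)$ is exactly a multiple of $e^{-v}$. Hence the $L^1$ and $L^2$ norms converge too.

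In the sum defining $\|u\|_2^2$, use $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}w^2$. The second term averages out, since $e^{2i\omega}\ne1$ and the limit is continuous. Thus $n^{-1/2}\|u\|_1/\|u\|_2$ is bounded by a quantity converging in law, jointly over the $J$ frequencies, to

$$\sqrt2\,\|X\|_{L^1}/\|X\|_{L^2}.\tag{16}$$

On continuous paths on $[0,1]$ starting at zero, the map $W\mapsto X$ is a continuous linear bijection, with inverse $W(v)=X(v)+\int_0^vX$. Wiener measure has full support on this space. So $X$ has positive probability of being uniformly close to any prescribed narrow bump inside $(0,1)$. For each $\varepsilon>0$, the quantity (16) is therefore below $\varepsilon$ with some probability $p_\varepsilon>0$. By independence,

$$\limsup_n\ \mathbb P\big(\inf\mathcal L\ge\varepsilon\sqrt n\big)\le(1-p_\varepsilon)^J.$$

Letting $J\to\infty$ proves (i).

(ii) The pairs constructed in (i) have zero residual, so their cost does not depend on $\lambda$. Hence $\mathcal L(a_n,s_n)=o(\sqrt n)$ in probability. Put $u=\nabla s_n$ and $r=y-a_n*u$. The lower bound on $\lambda_n$ gives $\|r\|_2^2=o(n)$ in probability.

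By the law of large numbers for finitely dependent sequences, $\|y\|_1\ge cn$ and $\|y\|_2\le C\sqrt n$ with probability tending to one. Since $y$ is supported on $O(n)$ sites, with probability tending to one,

$$\|u\|_1\ge\|a_n*u\|_1\ge\|y\|_1-C\sqrt n\,\|r\|_2\ge cn/2,$$

$$\min_\omega|\hat a_n(\omega)|\;\|u\|_2\le\|a_n*u\|_2\le2C\sqrt n.$$

Therefore $\min_\omega|\hat a_n(\omega)|\le C'n^{-1/2}\mathcal L(a_n,s_n)$, which tends to zero in probability. □
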